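# Accuracy Thresholds and the Optimal Cost of Stratified MCMC for Non-Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples stratified MCMC needs when the dynamics is not reversible, under the local coupling assumption of Earle and Mattingly. We first show that their eigenvector method, a form of NEUS, can have a sharp accuracy threshold at a sample size exponential in the number of strata. This occurs for a chain with three states per stratum, on which the infinite-sample iteration converges globally. We then give a resolvent version of the method and prove that its cost is linear in a condition number of the exit kernel. A matching lower bound holds for all algorithms, near every kernel whose condition number is not small. For a free energy landscape $F$ and coupling probability $c$, the optimal cost of relative accuracy $\delta$ is
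$$\delta^{-2}\exp\max_{j,k}\big[F_k-F_j-d(j,k)\log\tfrac1{1-c}\big],$$
where $d$ is the graph distance between strata. The bounds match up to a factor logarithmic in $1/\delta$ and a polynomial in the number of strata and the local constants.

## 1 Introduction

Stratified Markov chain Monte Carlo (MCMC) divides the state space into $J$ strata, simulates in each, and combines the results with suitable weights. Its purpose is to replace a cost exponential in the free energy barriers by one polynomial in $J$. For reversible dynamics, local mixing and overlap between neighboring strata achieve this [6, 11]. For non-reversible dynamics, the distribution of particles entering each stratum must be learned along with the weights. Non-equilibrium umbrella sampling (NEUS) [16, 5] and exact milestoning [2] do so iteratively.

Earle and Mattingly [7] formulated this iteration as the injection measure method. They assumed that two particles in the same stratum can be coupled, with probability $c$, by the time they exit. They proved global convergence of a basic version and local convergence of an eigenvector version. Local rates were studied further in [8], through the theory of iterative aggregation [12].

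These theorems concern the limit of infinitely many exits per iteration. With finitely many, the basic version is a weighted ensemble method [10, 1], whose mean relaxes no faster than the original chain. For the eigenvector version, the experiments in [7] show an unexplained threshold in the number of exits, below which the error is much larger. We know of no earlier work that determines the necessary sample size.

In this article we determine it. Our first result is that convergence of the limiting iteration can be misleading. We exhibit a walk with three states per stratum for which that iteration converges globally, with asymptotic contraction factor $0.0072$. Nevertheless, the eigenvector version has an accuracy threshold at about $e^{0.80J}$ exits per stratum. With polynomially many exits, and started at the exact answer, it overestimates a ratio of weights by a factor of at least $\exp(\mathrm{const}\cdot J/\log^2J)$ on time average.

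We then give a version that avoids this instability, and prove that it is optimal. If $Q$ is the exit kernel and $a_j$ is the equilibrium weight of the stratum $A_j$, the cost of relative accuracy $\delta$ is essentially $H/\delta^2$, where
$$H=\sup_{n\ge0}\ \max_{j,k}\ \sup_{x\in A_j}\frac{a_j}{a_k}\,Q^n(x,A_k).\tag{1}$$
For a given landscape $F_j=-\log a_j$, the worst value of $H$ is essentially
$$\Lambda=\max_{j,k}\,(1-c)^{d(j,k)}\frac{a_j}{a_k}=\exp\max_{j,k}\Big[F_k-F_j-d(j,k)\log\frac1{1-c}\Big].\tag{2}$$
Thus, in the worst case, stratification removes exactly $\log\frac1{1-c}$ from a barrier for each stratum crossed. For reversible kernels it removes the whole barrier.

Several ingredients have precedents. Weighted ensemble runs were combined with a global solve for the weights in [3], and longer lag times were used in NEUS in [14]. Martingale decompositions of the sampling error appear in [1]. Our Poisson equation estimate uses regeneration [13] and hitting-time bounds like those of [15]. That splitting fails when important paths are atypical at intermediate levels is known from [9]. Feedback instabilities were a practical concern already in [16], and the mechanism we identify is known in physics as convective instability [4].

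Section 2 gives the notation and the algorithms. Section 3 states the assumptions and theorems, Section 4 gives examples, and Section 5 contains the proofs.

## 2 The Injection Measure Method and Its Resolvent Version

### 2.1 Intuition Behind the Algorithm

The eigenvector version rebalances the weights after every exit. The weights determine how much of each injection measure comes from each neighbor. A sampling error in one stratum therefore changes the next injection measure in the adjacent stratum. The error can grow as it travels toward rarer strata, and disappear only when it reaches the last one. A single error does no lasting harm, but sampling supplies new errors at every iteration.

The remedy is to let the particles relax before each rebalancing. We replace the exit measure of a stratum by a discounted average along a run of the basic version started there. The run need only outlast the local memory of the chain. It can be exponentially shorter than the global mixing time.

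### 2.2 Setting and Notation

Let $A_1,\dots,A_J$, with $J\ge2$, partition a measurable space $A$, and write $\mathrm{Idx}(x)=j$ on $A_j$. Overlapping strata reduce to this case by adding the index to the state [7]. The exit kernel $Q(x,\cdot)$ is the law of the point at which the dynamics started at $x$ first changes stratum. Our results hold for any Markov kernel $Q$ satisfying the assumptions of Section 3.1. An *exit* is one draw from $Q(x,\cdot)$, and cost is counted in exits.

The equilibrium injection measure $\nu^*$ solves $\nu^*Q=\nu^*$. Set $a_j=\nu^*(A_j)$ and $\nu_j^*=\nu^*(\cdot\mid A_j)$. The invariant measure $\pi$ of the original dynamics is recovered from
$$\pi(\varphi)=\frac{\nu^*(f_\varphi)}{\nu^*(f_1)},\qquad f_\varphi(x)=\mathbb E_x\sum_{n<\tau}\varphi(X_n),$$
where $\tau$ is the exit time [7]. When mean exit times are bounded, it therefore suffices to estimate $\nu^*$ on bounded functions.

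### 2.3 Statement of the Algorithm

Fix a number $M$ of exits per stratum. A *basic run* from a probability measure $\mu$ is the sequence
$$m^0=\mu,\qquad m^{t+1}=\sum_jm^t(A_j)\,\hat\xi_j^t,$$
where $\hat\xi^t_j$ is the empirical law of $M$ independent draws from $m^t(\cdot\mid A_j)Q$. Empty strata are omitted. Note that $\mathbb E\,m^t=\mu Q^t$.

Given probability measures $\hat\xi_1,\dots,\hat\xi_J$, the *eigenvector step* finds a probability vector $z=zG$, where $G_{jk}=\hat\xi_j(A_k)$. It returns
$$\nu'=\sum_jz_j\hat\xi_j,\qquad \nu'_k=\nu'(\cdot\mid A_k).$$
Thus $\nu'(A_k)=z_k$. If $z_k=0$, the previous $k$-th measure is kept.

The *eigenvector version* of [7] iterates this step, taking $\hat\xi_j$ to be the empirical law of $M$ independent exits from the current injection measure $\nu_j$. The new version is as follows.

**Algorithm 1 (resolvent version).** The inputs are arbitrary points $x_j\in A_j$ and parameters $M,N,T,L,n_1,n_2,\epsilon$. Put $\lambda=1/(1+\epsilon)$. A *probe* of a point $y$ is the vector $\big(\sum_{t<L}m^t(A_k)\big)_{k\le J}$, computed from a new basic run started at $\delta_y$.

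1. From each $x_i$ draw $n_1$ exits, called parents. From each parent $X$ draw $n_2$ exits and probe them. Let $\theta(X)$ be the sum of these probes.
2. From each $x_j$ draw $n_1$ new exits, called candidates, and probe them. Let $y_j$ be the first one whose probe is coordinatewise at most $\theta(X)$ for every parent $X\in A_j$. If there is none, take the first candidate. Set $\nu_j^0=\delta_{y_j}$.
3. For $n=0,\dots,N-1$, make a basic run $(m_j^t)$ from each $\nu_j^n$ and set
$$\hat\xi_j=(1-\lambda)\sum_{t<T}\lambda^tm_j^t+\lambda^Tm_j^T.$$
Apply the eigenvector step to obtain $\nu^{n+1}$ and the $\nu_j^{n+1}$.
4. Return $\nu^N$.

Steps 1 and 2 discard starting points from which rare strata are atypically easy to reach. The point $y_j$ is an exit from $A_j$ and need not lie in $A_j$.

## 3 Main Results

### 3.1 Assumptions

The microscopic assumption is (A2) of [7]. There $\tilde\xi_j$ is the exit measure of the quasi-stationary distribution, but any choice is allowed here.

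**Assumption (A).** There are $c\in(0,1)$ and probability measures $\tilde\xi_j$ such that $Q(x,\cdot)\ge c\,\tilde\xi_j$ for all $x\in A_j$.

We say that (A) is *two-sided* if also $Q(x,\cdot)\le c^{-1}\tilde\xi_j$ for $x\in A_j$.

The macroscopic assumption says that no transition between neighboring strata is itself rare.

**Assumption (B).** The matrix $\tilde G_{jk}=\tilde\xi_j(A_k)$ is irreducible, and its nonzero entries are at least $g>0$. If $\tilde G_{jk}=0$, then $Q(x,A_k)=0$ for all $x\in A_j$.

Write $j\to k$ if $\tilde G_{jk}>0$, and let $d(j,k)$ be the distance in this directed graph. The assumptions imply that $\nu^*$ exists and is unique, with all $a_j>0$ (Section 5.2). They allow the weights and the spectral gap to be exponentially small in $J$. Algorithm 1 uses neither the $\tilde\xi_j$ nor the graph.

We write $X\lesssim Y$ if $X\le(J/cg)^{C'}Y$ for an absolute constant $C'$. The quantities $H$ and $\Lambda$ are defined by (1) and (2).

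### 3.2 Main Theorems

The first theorem locates an accuracy threshold for the eigenvector version. To prove it, we compare two runs that differ in one sample count and show that they cannot both stay near equilibrium. A convexity argument then converts the resulting fluctuations into a bias of fixed sign.

**Theorem 3.1.** *The kernels of Section 4.1 have at most three states per stratum, and satisfy two-sided (A) and (B) with $c,g$ independent of $J$. There is an explicit $\gamma_c\approx0.80$ for which the following holds. Start the eigenvector version at $\nu^*$, use $M=M(J)\ge J$ exits per stratum, and let $z^0,\dots,z^{M-1}$ be its first $M$ weight vectors. Let $J\to\infty$.*

*(i) If $M\ge e^{\gamma J}$ with $\gamma>\gamma_c$, then $\max_{t,j}|z_j^t/a_j-1|\to0$ in probability.*

*(ii) If $M\le e^{\gamma J}$ with $\gamma<\gamma_c$, there is $\delta=\delta(\gamma)>0$ such that, with probability tending to one,*
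$$\max_{t,j}\Big|\frac{z_j^t}{a_j}-1\Big|\ge\delta\qquad\text{and}\qquad\frac1M\sum_{t<M}\log\frac{z_J^t/z_1^t}{a_J/a_1}\ \ge\ \frac{\delta J}{(\log M)^2}.$$

The second theorem bounds the cost of the resolvent version. Its proof rests on an exact error identity that is linear in the computed weights. In the remaining theorems, $\delta\in(0,1/10]$ and $D=(J/cg)^C$, where $C$ is a sufficiently large absolute constant. We run Algorithm 1 with
$$\epsilon=\frac1D,\qquad T=\Big\lceil2D\log\frac D\delta\Big\rceil,\qquad N=\Big\lceil\log_2\frac1\delta\Big\rceil+1,$$
$$L=\Big\lceil\frac{2J}c\log\frac4{cg}\Big\rceil,\qquad n_1=\Big\lceil\frac{2\log(100J)}{cg}\Big\rceil,\qquad n_2=\Big\lceil\frac{100J^2n_1}c\Big\rceil.$$

**Theorem 3.2.** *Suppose that (A) and (B) hold and $M\ge D^2H/\delta^2$. Fix a measurable $\varphi$ with $|\varphi|\le1$. From any starting points, with probability at least $9/10$, Algorithm 1 satisfies*
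$$|\nu^N(A_k)-a_k|\le\delta a_k\quad\text{and}\quad|(\nu^N-\nu^*)(\varphi\mathbf 1_{A_k})|\le\delta a_k\qquad\text{for all }k.$$
*It uses $\lesssim M\log^2(1/\delta)$ exits.*

Next we show that no method does better. An algorithm may now request exits adaptively from any points of $A$. Call it *$\delta$-accurate* on a family of kernels if, for each member, it returns all the weights to relative error $\delta$ with probability at least $2/3$. Its cost is the largest number of exits it may request.

**Theorem 3.3.** *Let $Q$ be any kernel satisfying (A) and (B) with $H\ge D$. There is a family $(Q_\eta)_{0\le\eta\le\eta_1}$ with $Q_0=Q$ such that:*

*(i) Each $Q_\eta$ satisfies (A) and (B) with the same $c$ and $\tilde\xi_j$. Its weights are within a factor $2$ of those of $Q$, and $H(Q_\eta)\lesssim H$.*

*(ii) Every algorithm that is $\delta$-accurate on the family has cost $\gtrsim H/\delta^2$, even if it knows everything except $\eta$.*

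The last theorem evaluates this cost. Given an irreducible stochastic matrix $\tilde G$ with invariant vector $a$, let $\mathcal C(\tilde G,c)$ be the class of kernels that satisfy (A) and (B) with these data and have weights within a factor $2$ of $a$.

**Theorem 3.4.** *Under (A) and (B), $H\lesssim\Lambda$. If (A) is two-sided, then also $H\le c^{-2}$.*

*Moreover, fix any $\tilde G$ and $c$, and compute $\Lambda$ from the invariant vector of $\tilde G$. The least cost $n^*$ of a $\delta$-accurate algorithm on $\mathcal C(\tilde G,c)$ satisfies*
$$\frac{\Lambda}{\delta^2}\ \lesssim\ n^*\ \lesssim\ \frac{\Lambda}{\delta^2}\log^2\frac1\delta,$$
*where the lower bound is asserted for $\Lambda\ge D$.*

We have not optimized the polynomial factors. The lower bound is a worst case over small perturbations of $Q$, so a particular run may do better. Theorem 3.1 concerns the algorithm as stated in [7], without pooling samples across iterations. We do not claim that its mechanism causes the particular threshold seen in the experiments there.

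## 4 Examples

### 4.1 A Walk with Short Memory

Arrange the strata in a line. For $2\le j\le J-1$, the stratum $A_j$ has three states $\circ,+,-$. A particle moves up or down by one stratum according to this table.

| current state | probability of moving up | probability that an up move lands at $+$ |
|---|---|---|
| $\circ$ | $0.10$ | $0.99$ |
| $+$ | $0.91$ | $0.01$ |
| $-$ | $0.01$ | $0.01$ |

All other up moves land at $-$, and every down move lands at $\circ$. The stratum $A_1$ has only the state $\circ$. From it the particle moves up, landing at $+$ with probability $y^*=0.108$. The stratum $A_J$ has the states $\pm$, from which the particle moves down.

Let $\tilde\nu_j$ be uniform on $A_j$ and $\tilde\xi_j=\tilde\nu_jQ$. Then two-sided (A) and (B) hold with $c=10^{-4}$ and $g=10^{-2}$. By Theorems 3.2 and 3.4, the resolvent version has polynomial cost. The example lies in the setting of [7]: $Q$ is the exit kernel of
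$$P(x,\cdot)=Q(x,\cdot)-c\tilde\xi_j+c\tilde\nu_j,\qquad x\in A_j,$$
whose quasi-stationary distributions are the $\tilde\nu_j$.

Write an interior injection measure as
$$p\,\delta_\circ+(1-p)\big(y\,\delta_++(1-y)\delta_-\big).\tag{3}$$
Its probabilities of moving up, and of moving up to $+$, are
$$\bar p=0.1p+(1-p)(0.01+0.9y),\qquad\bar s=0.01\bar p+0.098p.$$
Note that $\bar p\in[0.01,0.91]$. The map $\Psi(p,y)=(\bar p,\bar s/\bar p)$ fixes $\omega^*=(p^*,y^*)$, where $p^*=0.1072/1.0072$. Its derivative there is $-\Sigma B\Sigma$, where $\Sigma=\mathrm{diag}(1,-1)$ and
$$B=(b_{ik})=\begin{pmatrix}0.0072&0.9(1-p^*)\\0.098\cdot1.0072/p^*&0.0882(1-p^*)/p^*\end{pmatrix}.$$
An error of period two in the iteration number is amplified in each stratum by
$$\Gamma=b_{22}+\frac{b_{21}b_{12}}{1-b_{11}}=1.4917\ldots$$
The threshold in Theorem 3.1 is $\gamma_c=2\log\Gamma$.

Section 5.1 shows that the infinite-sample iteration is $(p_j^t,y_j^t)=\Psi(p_j^{t-1},y_{j-1}^{t-1})$, with $y_1^t=y^*$. Since $|\partial\bar p/\partial p|\le0.81$, it converges from every initial condition, by induction on $j$. Its Jacobian at the fixed point is triangular, with spectral radius $0.0072$.

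### 4.2 The Price of Non-Reversibility

Let $\tilde G$ be a reflecting nearest-neighbor walk with up probability $1/(1+e^s)$, so that the free energy has slope $s>0$. Up to constants depending on $c$ and $s$,
$$\Lambda=\max\big\{1,\,((1-c)e^s)^J\big\}.$$
The optimal cost is therefore polynomial in $J$ if $s\le\log\frac1{1-c}$, and exponential otherwise.

If $Q$ is known to be reversible, there is no such transition. For neighbors $j\ne k$, reject all moves out of $A_j\cup A_k$. This preserves the restriction of $\nu^*$, and the lazy version of the resulting chain has a two-step Doeblin constant of at least $(cg)^2/4$. Each ratio $a_j/a_k$ lies in $[cg,1/cg]$, and can thus be estimated to relative error $\delta/(10J)$ at cost $\lesssim\delta^{-2}$. Multiplying along a spanning tree gives all the weights. This is ordinary umbrella sampling.

## 5 Proofs

### 5.1 The Accuracy Threshold of the Eigenvector Version

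The notation in this subsection is local to it. Constants in $O(\cdot)$ do not depend on $J$ or $M$.

At iteration $t$, let $p_j^t$ be the fraction of exits from $A_j$ that go up, and let $y_j^t$ be the fraction of those that land at $+$. Thus $p_1^t=1$ and $p_J^t=0$. The eigenvector equation is
$$z_j^tp_j^t=z_{j+1}^t(1-p_{j+1}^t).\tag{4}$$
So $A_j$ receives mass $z_j^tp_j^t$ from above and $z_j^t(1-p_j^t)$ from below. Its next injection measure is therefore (3) with parameters $(p_j^t,y_{j-1}^t)$.

Give each *site* $(j,t)$ an independent sample of $M$ uniform variables on $[0,1]$, with empirical distribution function $\Phi_{j,t}$. For $2\le j\le J-1$, the algorithm can be realized as
$$(p_j^t,y_j^t)=\Psi_{j,t}(\omega_j^t),\qquad\omega_j^t=(p_j^{t-1},y_{j-1}^{t-1}),\qquad\Psi_{j,t}=\Big(\Phi_{j,t}(\bar p),\frac{\Phi_{j,t}(\bar s)}{\Phi_{j,t}(\bar p)}\Big).\tag{5}$$
Here $y_1^t=\Phi_{1,t}(y^*)$, and all variables take their equilibrium values at $t=-1$. With the convention $0/0=0$, the recursion is always defined. It agrees with the algorithm as long as the interior $p_j^t$ lie in $(0,1)$.

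Call a site *regular* if, for all $u,v\in[0,1]$,
$$|\Phi_{j,t}(u)-\Phi_{j,t}(v)-(u-v)|\le\log M\sqrt{|u-v|/M}+(\log M)^2/M.\tag{6}$$
Bernstein's inequality on a grid of mesh $1/M$, together with monotonicity, shows that (6) fails with probability smaller than any power of $M$. There are at most $M^2$ sites, so all of them are regular with probability tending to one.

Put $\sigma=M^{-1/2}\log M$. At a regular site, $\Psi_{j,t}=\Psi+O(\sigma)$ uniformly. In particular, the interior $p_j^t$ lie in $[0.005,0.92]$ for large $M$.

For large $M$, the right side of (6) is at most $M^{-1/8}|u-v|+M^{-3/4}$. The maps $\omega\mapsto(\bar p,\bar s)$ and $(p,s)\mapsto(p,s/p)$ are smooth on the relevant ranges. Hence, for each $\varepsilon>0$, there is $r>0$ with the following property. For large $M$, at a regular site, and for $\omega,\omega'$ within $r$ of $\omega^*$,
$$\Psi_{j,t}(\omega)-\Psi_{j,t}(\omega')=-\Sigma B'\Sigma(\omega-\omega')+O(M^{-3/4}).\tag{7}$$
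The matrix $B'$ depends on the site and on $\omega,\omega'$, but its entries are within a factor $e^{\varepsilon}$ of those of $B$. Call a site *calm* if $|\omega_j^t-\omega^*|\le r$.

**Lemma 5.1.** *Let $0<\beta\le1/20$ and $n=\lceil(\frac12+3\beta)\log M/\log\Gamma\rceil$. If $r$ is small enough, depending on $\beta$, the following holds for every box*
$$[j_0,j_0+n]\times[t_0,t_0+12n]$$
*of interior sites. The probability that all its sites are regular and calm is $O(M^{-\beta})$.*

*Proof.* Condition on the samples at all sites other than the corner $(j_0,t_0)$, and on the number of exits from the corner to $+$. We may assume that this number is at most $M/2$, since otherwise the corner is not regular. The process is now a function of the number $X$ of exits from the corner to $-$. This variable is binomial, with at least $M/2$ trials and success probability in $[10^{-4},0.91]$. Its atoms are therefore $O(M^{-1/2})$.

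It suffices to show that two values $X>X'$ compatible with the event differ by less than $M^{1/2-\beta}$. Suppose they do not. Let $\Delta$ denote the difference between the two resulting processes, and put
$$(u_j^t,v_j^t)=(-1)^{t-t_0}(\Delta p_j^t,-\Delta y_j^t).$$
At the corner, $u\ge M^{-1/2-\beta}$ and $v\ge0$. The differences vanish for $j<j_0$, and at every other site with $t\le t_0$. In the rest of the box, (7) gives
$$\binom{u_j^t}{v_j^t}=B'_{j,t}\binom{u_j^{t-1}}{v_{j-1}^{t-1}}+O(M^{-3/4}).\tag{8}$$

First consider (8) with the constant matrix $B$ and no error term. Summed over time, a unit of $v$ entering a stratum produces an output $\Gamma$ of $v$. A unit of $u$ produces an output $b_{21}/(1-b_{11})$. So a unit of $u$ at the corner produces total output $\Gamma^nb_{21}/(1-b_{11})$ in stratum $j_0+n$. After normalization, its distribution in time is that of a sum of $n+1$ independent delays, each of mean at most $3$. By Markov's inequality, at least half of it arrives by time $t_0+12n$.

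Now expand (8) as a sum over paths in the box. All coefficients are positive, and each path has at most $12n$ steps. Choose $\varepsilon$, and hence $r$, so that $e^{12n\varepsilon}\le M^\beta$ for large $M$. Then, for some $c_0>0$,
$$\sum_{t=t_0}^{t_0+12n}v_{j_0+n}^t\ \ge\ \Gamma^n\Big(c_0M^{-1/2-2\beta}-O(n^2M^{-3/4+\beta})\Big)\ \ge\ \frac{c_0}2M^\beta.$$
We used $3\beta<1/4$ and $\Gamma^n\ge M^{1/2+3\beta}$. The left side is at most $12n+1$, which is a contradiction for large $M$. ∎

*Proof of Theorem 3.1.* We work on the event that every site is regular.

(i) Let $Y_j=\max_t|y_j^t-y^*|$, so that $Y_1=O(\sigma)$. Apply (7) with $\omega'=\omega^*$. As long as the sites are calm, induction on $t$ gives
$$|p_j^t-p^*|\le\frac{e^\varepsilon b_{12}Y_{j-1}+O(\sigma)}{1-e^\varepsilon b_{11}},\qquad Y_j\le\Gamma_\varepsilon Y_{j-1}+O(\sigma),$$
where $\Gamma_\varepsilon\to\Gamma$ as $\varepsilon\to0$. Choose $\varepsilon$ with $2\log\Gamma_\varepsilon<\gamma$. All deviations are then $O(\sigma\Gamma_\varepsilon^J)$, which is exponentially small in $J$. So the sites remain calm and the induction closes. By (4), the relative errors of the weights are $O(J\sigma\Gamma_\varepsilon^J)\to0$.

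(ii) Choose $\beta\le1/20$ with $(1+6\beta)\gamma<\gamma_c$. Then $n+1\le J-2$ for large $J$. The interior sites therefore contain at least a constant times $JM/(\log M)^2$ disjoint boxes. By Lemma 5.1 and Markov's inequality, with probability tending to one, at least half of them contain a site that is not calm.

For $1\le j\le J-1$, regularity gives
$$y_j^t=0.01+0.098\,p_j^{t-1}/p_j^t+O(\sigma).\tag{9}$$
Hence, if $(j,t)$ is not calm, one of the interior variables among $p_j^{t-1},p_{j-1}^{t-1},p_{j-1}^{t-2}$ differs from $p^*$ by at least a constant $r'>0$. Each variable is counted at most three times. So, for some $c_1>0$,
$$\sum_{j=2}^{J-1}\sum_{t<M}(p_j^t-p^*)^2\ge\frac{c_1JM}{(\log M)^2}.\tag{10}$$

Suppose that all the weights at some iteration have relative error less than $\delta$. By (4), $p_j=(z_{j+1}/z_j)(1-p_{j+1})$, and $a_{j+1}/a_j\le0.12$ for interior $j$. Downward induction from $p_J=0$ gives $|p_j-p^*|=O(\delta)$ for all interior $j$. For small $\delta$, this cannot hold at an iteration with a deviation $r'$. This proves the first claim.

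For the second, (5) and (9) give
$$p_j^{t+1}/p^*=w_1X_1+w_2X_2+w_3X_3+O(\sigma),$$
where
$$X_1=\frac{p_j^t}{p^*},\qquad X_2=\frac{1-p_j^t}{1-p^*},\qquad X_3=X_2\,\frac{p_{j-1}^{t-1}}{p_{j-1}^t}.$$
The coefficients are $w_1=0.1$, $w_2=0.019(1-p^*)/p^*$ and $w_3=b_{22}$, and they sum to one. The $X_i$ lie in a fixed compact subset of $(0,\infty)$, and $|X_1-X_2|\ge|p_j^t-p^*|$. By strong concavity of the logarithm on that set, there is $c_2>0$ with
$$\log\frac{p_j^{t+1}}{p^*}\ge0.1\log\frac{p_j^t}{p^*}+0.9\log\frac{1-p_j^t}{1-p^*}+w_3\log\frac{p_{j-1}^{t-1}}{p_{j-1}^t}+c_2(p_j^t-p^*)^2-O(\sigma).$$
Sum over $t$. The term with coefficient $w_3$ telescopes, leaving
$$0.9\sum_{t<M}\Big(\log\frac{p_j^t}{1-p_j^t}-\log\frac{p^*}{1-p^*}\Big)\ge c_2\sum_{t<M}(p_j^t-p^*)^2-O(1+\sigma M).$$
By (4), $z_J^t/z_1^t=\prod_{j=2}^{J-1}p_j^t/(1-p_j^t)$. Sum over $j$ and apply (10). Since $\sigma+1/M=o((\log M)^{-2})$, the second claim follows. ∎

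### 5.2 A Lyapunov Function and the Poisson Equation

From now on, $Q$ is any kernel satisfying (A) and (B). Put $\rho=1-c$ and
$$R(x,\cdot)=Q(x,\cdot)-c\,\tilde\xi_{\mathrm{Idx}(x)},\qquad U=\sum_{m\ge0}R^m,\qquad K_{jk}=c\,\tilde\xi_jU(A_k).$$
The nonnegative kernel $R$ has mass $\rho$. The matrix $K$ is stochastic, and it is irreducible because $K\ge c\tilde G$.

The equation $\nu=\nu Q$ is equivalent to $\nu=c\sum_j\nu(A_j)\tilde\xi_jU$. It therefore has exactly one probability solution,
$$\nu^*=c\sum_ja_j\tilde\xi_jU,\qquad a=aK.$$
In particular,
$$c\,a_j\tilde\xi_j\le\nu^*,\qquad a_k\ge cg\,a_j\ \text{ if }j\to k,\qquad\min_ka_k\ge(cg)^{J-1}/J.\tag{11}$$
Also $a_j\le\sum_{i\to j}a_i$, so every $j$ has a predecessor $i\to j$ with $a_i\ge a_j/J$.

Define
$$w(x)=\frac1{a_{\mathrm{Idx}(x)}},\qquad W=\sum_{m\ge0}\Big(1+\frac1L\Big)^mR^mw,\qquad H'=\sup_{m,x}\frac{R^mw(x)}{w(x)}.$$

**Lemma 5.2.** *We have $R^mw\le1$ for $m\ge L$, and $1\le w\le W\le4\sum_{m<L}R^mw$. Furthermore,*
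$$\nu^*(W)\lesssim1,\qquad UW\lesssim W,\qquad\sup_tQ^tW\lesssim W,\qquad W\lesssim Hw,\qquad H\lesssim H'\lesssim H.$$

*Proof.* Since $(1+1/L)\rho\le e^{-c/2}$, (11) shows that the terms of $W$ with $m\ge L$ sum to at most
$$\frac4c\,e^{-cL/2}J(cg)^{1-J}\le\Big(\frac4{cg}\Big)^Je^{-cL/2}\le1.$$
The remaining coefficients are at most $e$, which proves the first assertions.

Since $\nu^*R^m\le\nu^*$ and $\nu^*(w)=J$, we get $\nu^*(W)\le4LJ$. Since $RW\le W/(1+1/L)$, we get $UW\le(L+1)W$.

By (11), $c\,\tilde\xi_jQ^sW\le\nu^*(W)/a_j$ for every $s$. Decomposing at the first step that uses one of the $\tilde\xi_j$ gives
$$Q^tW\le R^tW+\nu^*(W)\sum_{m<t}R^mw\le(1+4LJ)W.$$

Finally, $R^mw\le Q^mw\le JHw$, so $H'\le JH$ and $W\le4LH'w$. Conversely, $Q^n(x,A_k)/a_k\le Q^nW(x)\lesssim W(x)$, so $H\lesssim H'$. ∎

We give the bounded measurable functions the norm $\|f\|=\sup|f|/W$. A solution of the Poisson equation can be exponentially large. The next lemma shows that its local variation is only polynomially large in this norm.

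**Lemma 5.3.** *For each bounded $f$ there is a bounded $h$, linear in $f$, with $h-Qh=f-\nu^*(f)$. Put $h_j=\nu_j^*(h)$ and $Sf=h-h_{\mathrm{Idx}}$. Then $\|Sf\|\lesssim\|f\|$, and*
$$|h(y)-h_j|\lesssim\|f\|\,\big(W(y)+1/a_j\big)\qquad\text{if }y\in A_k\text{ and }j\to k.\tag{12}$$

*Proof.* Assume that $\|f\|\le1$. Put $\bar f=f-\nu^*(f)$, so that $|\bar f|\lesssim W$. Let $\psi_j=\tilde\xi_jU\bar f$. Then
$$\sum_ja_j\psi_j=0,\qquad\sum_ja_j|\psi_j|\le\nu^*(|\bar f|)/c\lesssim1.$$
Let $v$ solve $v-Kv=\psi$ with $\sum_ja_jv_j=0$, and set $h=U(\bar f+c\,v_{\mathrm{Idx}})$. Then $\tilde\xi_j(h)=v_j$, and so $h-Qh=\bar f$.

Suppose that $j\to k$ and $j\ne k$. The difference $v_j-v_k$ is the expected sum of $\psi$ along the chain $K$, started at $j$ and stopped on reaching $k$. During one excursion from $j$, the expected sum of $|\psi|$ is $\sum_la_l|\psi_l|/a_j$. Each excursion visits $k$ with probability at least $cg$. Wald's identity therefore gives $|v_j-v_k|\lesssim1/a_j$.

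It follows that
$$(I-R)(h-v_{\mathrm{Idx}})(x)=\bar f(x)+\int R(x,dy)\big(v_{\mathrm{Idx}(y)}-v_{\mathrm{Idx}(x)}\big)$$
has absolute value $\lesssim W(x)$. Applying $U$ gives $|h-v_{\mathrm{Idx}}|\lesssim W$. Consequently $|h_j-v_j|\lesssim\nu_j^*(W)\lesssim1/a_j$. Both conclusions follow from the triangle inequality. ∎

### 5.3 Convergence Proof for the Resolvent Version

Until the final count of exits, the constants in $\lesssim$ do not depend on the exponent $C$ in $D$. We begin with the sampling error of a basic run.

**Lemma 5.4.** *Let $\phi$ be bounded. Suppose there are constants $\phi_j$ with $|\phi(y)-\phi_j|\le W(y)+1/a_j$ whenever $y\in A_k$ and $j\to k$. Then a basic run from $\mu$ satisfies, for every $t$,*
$$\mathbb E\,|m^{t+1}(\phi)-m^t(Q\phi)|\lesssim\sqrt{H/M}\;\mu(W).$$

*Proof.* For such $y$, Lemma 5.2 and (11) give $W(y)+1/a_j\lesssim H/a_j$. Hence, on $A_j$,
$$Q\big[(\phi-\phi_j)^2\big]\lesssim\frac H{a_j}\Big(QW+\frac1{a_j}\Big)\lesssim\frac H{a_j}W.$$
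Given $m^t$, the variable $m^{t+1}(\phi)$ has mean $m^t(Q\phi)$. Its conditional variance is
$$\lesssim\frac HM\sum_j\frac{m^t(A_j)}{a_j}\,m^t(W\mathbf 1_{A_j})\le\frac HM\,m^t(W)^2.$$
Take square roots, and use $\mathbb E\,m^t(W)=\mu Q^tW\lesssim\mu(W)$. ∎

Next we show that the initialization succeeds without knowledge of the weights.

**Lemma 5.5.** *Under the hypotheses of Theorem 3.2, with probability at least $0.95$, $W(y_j)\lesssim1/a_j$ for every $j$.*

*Proof.* For a nonnegative vector $r$, write $|r|_a=\sum_kr_k/a_k$. A probe $r$ of $y$ has
$$\mathbb E|r|_a=V(y):=\sum_{t<L}Q^tw(y),\qquad\text{where}\quad W/4\le V\lesssim W.$$
Write $m^t(w)-Q^tw(y)$ as the sum over $s<t$ of the terms $m^{s+1}(Q^{t-s-1}w)-m^s(Q^{t-s}w)$. Lemma 5.4, with $\phi_j=0$, gives
$$\mathbb E\big||r|_a-V(y)\big|\lesssim\sqrt{H/M}\,W(y).$$

For the analysis, realize each exit from $A_j$ as a draw from $\tilde\xi_j$ with probability $c$, and call it *fresh* in that case. Each of the following five statements fails with probability at most $1/100$.

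(a) *Every candidate $y$, with probe $r$, has $W(y)\le8|r|_a$.* This follows from the last estimate and Markov's inequality, when $C$ is large.

(b) *Every $A_j$ contains a parent $X$ with $W(X)\lesssim1/a_j$.* Choose $i\to j$ with $a_i\ge a_j/J$. With probability at least $cg/2$, an exit from $x_i$ lies in $A_j$ and has $W\le2\tilde\xi_i(W)/g\lesssim1/a_j$. There are $n_1$ trials.

(c) *For each $j$, the first such parent, if there is one, has $|\theta(X)|_a\lesssim1/a_j$.* The conditional mean is $n_2QV(X)\lesssim1/a_j$, so Markov's inequality applies.

(d) *Every $x_j$ has a fresh candidate.* This follows from the choice of $n_1$.

(e) *For each $j$, the first fresh candidate, if there is one, passes the test in step 2.* Fix a parent $X\in A_j$ and a coordinate $k$. The probes of this candidate and of the fresh exits from $X$ are independent and identically distributed. To exceed $\theta(X)_k$, the candidate's coordinate must be the strict maximum among them. This has probability at most
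$$\mathbb E\,\frac1{1+\mathrm{Bin}(n_2,c)}\le\frac1{cn_2}.$$
In total there are $J^2n_1$ pairs $(X,k)$.

If all five statements hold, then $y_j$ passes the test against the parent in (c). Hence $W(y_j)\le8|\theta(X)|_a\lesssim1/a_j$. ∎

*Proof of Theorem 3.2.* Condition on starting points that satisfy the conclusion of Lemma 5.5. Put $\sigma=\sqrt{H/M}+\lambda^T$, so that $\sigma\le2\delta/D$.

We first derive the error identity. For large $C$ we have $\epsilon\|S\|\le1/2$. Any $\phi$ with $\|\phi\|\le1$ can then be written as $\phi=f+\epsilon Sf$ with $\|f\|\le2$. Let $h$ be the function that Lemma 5.3 associates with $f$. Since $\nu_j^*(Sf)=0$ for all $j$, we have $\nu^*(\phi)=\nu^*(f)$.

Consider iteration $n$. Extend each run by $m_j^t=m_j^T$ for $t>T$, so that $\hat\xi_j=(1-\lambda)\sum_{t\ge0}\lambda^tm_j^t$. Define
$$E_j=(1-\lambda)\sum_{t\ge0}\lambda^t\big(m_j^{t+1}(h)-m_j^t(Qh)\big).$$
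The terms with $t<T$ are controlled by (12) and Lemma 5.4. The others sum to $\lambda^Tm_j^T(f-\nu^*(f))$. Thus, conditionally on the earlier iterations,
$$\mathbb E|E_j|\lesssim\sigma\,\nu_j^n(W).\tag{13}$$
The Poisson equation and summation by parts give
$$\hat\xi_j(f)-\nu^*(f)=\epsilon\big(\nu_j^n(h)-\hat\xi_j(h)\big)+E_j.$$
Multiply by $z_j$ and sum over $j$. Because $\nu^{n+1}(A_j)=z_j$, we have $\nu^{n+1}(h)=\nu^{n+1}(Sf)+\sum_jz_jh_j$. Moving the term in $Sf$ to the left gives
$$(\nu^{n+1}-\nu^*)(\phi)=\sum_jz_j\Big(\epsilon\big(\nu_j^n(h)-h_j\big)+E_j\Big).\tag{14}$$
This holds for every realization and every choice of the eigenvector $z$.

We use (14) first to control the weights. Put
$$Z_n(\phi)=\sum_ja_j\big(\epsilon|\nu_j^n(h)-h_j|+|E_j|\big),\qquad\zeta=\max_jz_j/a_j.$$
Taking $\phi=\mathbf 1_{A_k}/a_k$ gives $|z_k/a_k-1|\le\zeta Z_n(\mathbf 1_{A_k}/a_k)$. Let $\Omega_0$ be the sure event, and let
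$$\Omega_{n+1}=\Omega_n\cap\{Z_n(\mathbf 1_{A_k}/a_k)\le1/3\text{ for all }k\}.$$
On $\Omega_{n+1}$ we have $\zeta\le3/2$. Hence, for all $k$ and all $\|\phi\|\le1$,
$$\tfrac12\le z_k/a_k\le\tfrac32,\qquad|(\nu^{n+1}-\nu^*)(\phi)|\le\tfrac32Z_n(\phi).\tag{15}$$

Next we show that the errors contract. Define
$$e_n=\sup_{\|\phi\|\le1}\mathbb E\big[\mathbf 1_{\Omega_n}Z_n(\phi)\big].$$
By (12), (13) and Lemma 5.5, $e_0\lesssim\epsilon+\sigma$.

Let $n\ge1$ and $\|\psi\|\le1$. The function $\mathbf 1_{A_j}(\psi-\nu_j^*(\psi))$ has norm $\lesssim1$ and $\nu^*$-mean zero. Applying (15) to it at iteration $n-1$ gives
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sum_ja_j|(\nu_j^n-\nu_j^*)(\psi)|\Big]\lesssim e_{n-1}.\tag{16}$$
On $\Omega_n$ the measure $\nu_j^n$ is carried by $A_j$, so $\nu_j^n(h)-h_j=(\nu_j^n-\nu_j^*)(Sf)$. Use (16) for $Sf$ and for $W$, together with (13) and $\nu^*(W)\lesssim1$. This gives
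$$e_n\lesssim(\epsilon+\sigma)e_{n-1}+\sigma.$$

Put $\vartheta=1/(1000J)$. For large $C$ we obtain $e_0\le\vartheta$ and $e_n\le(e_{n-1}+\vartheta\delta)/2$. Therefore $e_n\le\vartheta(2^{-n}+\delta)$. Since $N\delta\le1$, Markov's inequality gives
$$\mathbb P(\Omega_N^c)\le3J\sum_{n<N}e_n\le0.009.$$
Also $e_{N-1}\le2\vartheta\delta$. By (15), for each $\|\phi\|\le1$,
$$\mathbb P\big(\Omega_N,\ |(\nu^N-\nu^*)(\phi)|>\delta\big)\le3\vartheta.$$
Apply this to the $2J$ functions $\mathbf 1_{A_k}/a_k$ and $\varphi\mathbf 1_{A_k}/a_k$. Including the initialization, the failure probability is at most $0.05+0.009+0.006<0.1$.

Finally, the initialization uses $\lesssim M$ exits, and the iterations use at most $NTJ^2M\lesssim M\log^2(1/\delta)$. ∎

### 5.4 A Lower Bound for All Algorithms

We perturb $Q$ by a rare transition into a point that nearly attains $H'$.

*Proof of Theorem 3.3.* Since $H\ge D$, we may assume that $H'$ exceeds any prescribed power of $J/cg$. By (11), $Rw\le(\rho/cg)w$. So $H'>1$ forces $\rho\ge cg$.

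By Lemma 5.2, there are $m<L$ and $x_0\in A_j$ with $R^mw(x_0)\ge H'/(2a_j)$. Choose $i\to j$ with $a_i\ge a_j/J$. Define
$$R_\eta(x,\cdot)=(1-\eta)R(x,\cdot)+\eta\rho\,\delta_{x_0}\qquad\text{for }x\in A_i,$$
and $R_\eta=R$ elsewhere. The kernel $Q_\eta=c\,\tilde\xi_{\mathrm{Idx}}+R_\eta$ satisfies (A) and (B) with the same data. Its weights $a^\eta$ are continuous in $\eta$, because the corresponding matrix $K$ is continuous and irreducible.

The invariant measure of $Q_\eta$ dominates $\eta\rho\,a_i^\eta\delta_{x_0}$, and hence also $\eta\rho\,a_i^\eta(1-\eta)^mR^m(x_0,\cdot)$. Integrating $w$ gives
$$\sum_k\frac{a_k^\eta}{a_k}\ge\eta\rho(1-\eta)^L\,\frac{a_i^\eta}{a_i}\,\frac{H'}{2J}.$$
Let $\eta_0=17J^2/(\rho H')$. We may assume that $\eta_0\le\min\{1/(2L),c/2\}$. At $\eta=\eta_0$, the last inequality shows that the ratios $a_k^\eta/a_k$ cannot all lie in $[1/2,2]$. Let $\eta_1\le\eta_0$ be the first value at which $\max_k|\log(a_k^\eta/a_k)|=\log2$.

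To finish (i), we bound $H(Q_\eta)$. Decomposing at the first added transition gives
$$R_\eta^nw(x)\le R^nw(x)+\eta\,U(x,A_i)\,b,\qquad b=\sup_lR_\eta^lw(x_0).$$
Taking $x=x_0$ and using $U(x_0,A_i)\le1/c$ gives $b\le2H'/a_j$. For general $x$, we have $U(x,A_i)\le a_iW(x)$. Hence
$$R_\eta^nw\le H'w+2\eta H'(a_i/a_j)W\lesssim Hw.$$
Lemma 5.2, applied to $Q_\eta$, now gives $H(Q_\eta)\lesssim H$.

For (ii), put $q=\lfloor1/(5\delta)\rfloor\ge1/(10\delta)$. Consider the values $\eta_1(l/q)^2$ for $0\le l\le q$. For two consecutive values $\eta,\eta'$, the logarithm of some weight differs by at least
$$\frac{\log2}q>\log\frac{1+\delta}{1-\delta}.$$
A $\delta$-accurate algorithm therefore distinguishes $\eta$ from $\eta'$, with error probability at most $1/3$ under each.

Each exit can be generated from one Bernoulli$(\eta)$ variable and randomness that does not depend on $\eta$. Thus, if the cost is $n$, the laws of $n$ such variables under $\eta$ and $\eta'$ are at total variation distance at least $1/3$. For one variable, the squared Hellinger distance is
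$$(\sqrt\eta-\sqrt{\eta'})^2+(\sqrt{1-\eta}-\sqrt{1-\eta'})^2\le2(\sqrt\eta-\sqrt{\eta'})^2=2\eta_1/q^2.$$
This quantity is subadditive over products, and it dominates the squared total variation distance. Hence $n\ge q^2/(18\eta_0)\gtrsim H/\delta^2$. ∎

### 5.5 The Cost of a Landscape

*Proof of Theorem 3.4.* For $x\in A_j$, the measure $R^m(x,\cdot)$ has mass $\rho^m$ and is carried by the strata $k$ with $d(j,k)\le m$. So $H'\le\Lambda$, and Lemma 5.2 gives $H\lesssim\Lambda$.

If (A) is two-sided, then (11) gives $Q(x,\cdot)\le\nu^*/(c^2a_j)$. By invariance, the same bound holds for $Q^n(x,\cdot)$ with $n\ge1$. Hence $H\le c^{-2}$.

Changing the weights by a factor $2$ changes $\Lambda$ by at most a factor $4$. The upper bound on $n^*$ therefore follows from Theorem 3.2.

For the lower bound, take a shortest path $j_0\to\dots\to j_m$ between a pair of strata that attains the maximum in (2). Put one state $v_j$ in each stratum, and set
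$$Q(v_j,\cdot)=\tilde\xi_j=\sum_k\tilde G_{jk}\,\delta_{v_k}.$$
Add states $u_l\in A_{j_l}$ for $0\le l<m$, write $u_m=v_{j_m}$, and set
$$Q(u_l,\cdot)=c\,\tilde\xi_{j_l}+\rho\,\delta_{u_{l+1}},\qquad 0\le l<m.$$
This kernel satisfies (A) and (B), and its invariant measure is $\sum_ja_j\delta_{v_j}$. Since $Q^m(u_0,A_{j_m})\ge\rho^m$, it has $H\ge\Lambda\ge D$. The family supplied by Theorem 3.3 lies in $\mathcal C(\tilde G,c)$, and so $n^*\gtrsim\Lambda/\delta^2$. ∎
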